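# The Cost of Local Curvature in Quasi-Newton Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian Langevin samplers adapt to the local geometry of the target, but forming a Hessian in dimension $D$ takes $D$ Hessian-vector products. Quasi-Newton samplers try to manage with far fewer. We determine how many are needed on log-concave targets, with no assumption on the condition number. The answer rests on a new inequality: every log-concave density $e^{-U}$ with $C^2$ potential and covariance $\Sigma$ satisfies
$$\mathbb E\log\det(I+t\,\Sigma\,\nabla^2U)\le CD\sqrt t\qquad\text{for all }t>0 .$$
Thus, after one fixed linear change of variables, the $k$-th largest Hessian eigenvalue at a typical point is $O((D/k)^2)$. It follows that a metric built from $M$ curvature pairs reduces the local stiffness to $O((D/M)^2)$, and this is sharp. The regularized Newton direction can be computed to relative error $\varepsilon$ with $O(\min\{D,\sqrt{D\log(1/\varepsilon)}\})$ products. A complete Riemannian Langevin update, including its noise and correction term, costs the same up to a logarithm. We prove a matching lower bound for the Newton direction, even for algorithms given any finite amount of prior information about the target.

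## 1. Introduction

Langevin Monte Carlo and its stochastic gradient version (Welling & Teh, 2011) are standard tools for Bayesian computation. They slow down when the target has very different scales in different directions. A constant preconditioner removes global differences of scale, and the cost of learning one is increasingly well understood (Hird et al., 2026; Hofgard & Lindsey, 2026). It cannot remove curvature that changes from point to point.

Riemannian samplers use a position-dependent metric for this purpose (Girolami & Calderhead, 2011; Patterson & Teh, 2013). With the Hessian as the metric, the underlying diffusion has a universal spectral gap on strictly log-concave targets (Chewi et al., 2020). The difficulty is the cost of the metric. Zhang & Sutton (2011) replaced it with an L-BFGS approximation. Şimşekli et al. (2016) brought this idea to stochastic gradient Langevin dynamics in their HAMCMC algorithm, and reported Riemannian-like convergence from very few curvature pairs. Martin et al. (2012) used low-rank local Hessians in inverse problems, where the model supplies spectral decay.

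These works raise a basic question: how many curvature pairs does the local geometry of a posterior require? Worst-case theory is discouraging. For an unknown matrix of condition number $\kappa$, solving a linear system or drawing a Gaussian vector takes about $\min\{D,\sqrt\kappa\}$ products, up to logarithms (Braverman et al., 2020; Chewi et al., 2023; Dereziński et al., 2026; Zhou & Suzuki, 2026). Moreover, the local condition number can be arbitrarily large even when the covariance is the identity.

In this study, we show that the Hessians which a log-concave sampler typically meets are far from this worst case. After preconditioning by the covariance, we prove that:

1. the expected number of Hessian eigenvalues above $\lambda$ is $O(D/\sqrt\lambda)$ (Theorem 1);
2. $M$ random curvature pairs reduce the stiffness to $O((D/M)^2)$ while retaining the Riemannian spectral gap (Theorem 2);
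3. the query complexity of the regularized Newton direction is $\Theta(\min\{D,\sqrt{D\log(1/\varepsilon)}\})$ (Theorems 3 and 4).

All three orders are optimal, and the upper bounds also hold for subsampled Hessians.

The closest result to Theorem 1 that we know is the inverse log-Sobolev inequality of Artstein-Avidan et al. (2012). Combined with the slicing theorem (Klartag & Lehec, 2025), it gives $\mathbb E\log\det(\Sigma\nabla^2U)\le CD$. That inequality lets small eigenvalues offset large ones. Even when there are no small eigenvalues, it only bounds the number above $\lambda$ by $O(D/\log\lambda)$.

We note that our results concern the cost of one update and the rate of the limiting diffusion. We do not claim a mixing-time bound for a discretized chain. The fixed preconditioner is in general dense, and queries are counted in exact arithmetic.

## 2. Preliminaries

Let $U$ be a convex $C^2$ function on an open convex set $\mathcal X\subseteq\mathbb R^D$. Let $\mu\propto e^{-U}$ be the target probability measure, with covariance $\Sigma$.

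We write $\tilde U_\Omega$, or $\tilde U$, for the usual unbiased estimator of $U$ computed from a random data subsample $\Omega$. We assume that $\tilde U$ is convex and $C^2$, and that $\Omega$ is independent of the current point. The choice $\tilde U=U$ is always allowed. We put $\|x\|_G^2=x^\top Gx$, and $C$ denotes a universal constant that may change between occurrences.

We call $\mu$ **rounded** if $\frac12I\preceq\Sigma\preceq2I$. Every target becomes rounded after a linear change of variables, which can be estimated from $O(D)$ independent samples (Adamczak et al., 2010).

Our main external tool is the following.

**Slicing theorem** (Klartag & Lehec, 2025; see Klartag, 2006, for the passage from bodies to densities). *There is a universal constant $L$ such that, for every $k$, every log-concave probability density on $\mathbb R^k$ with identity covariance is bounded by $L^k$.*

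### 2.1. Riemannian Langevin Dynamics

For a field $H$ of positive definite matrices, the $\mu$-reversible Langevin diffusion is
$$d\theta_t=\big[-H(\theta_t)\nabla U(\theta_t)+\Gamma(\theta_t)\big]dt+\sqrt{2H(\theta_t)}\,dW_t,\qquad \Gamma_i=\sum_j\partial_jH_{ij}\tag{1}$$
(Xifara et al., 2014). We use the regularized metric $G=I+\nabla^2U$. For rounded targets the regularization does little harm, as the following standard argument shows (compare Cordero-Erausquelin, 2017).

**Proposition 1.** *Let $\mathcal X=\mathbb R^D$ and let $C_P$ be the Poincaré constant of $\mu$. If $H\succeq G^{-1}$ everywhere, then every smooth $f\in L^2(\mu)$ satisfies*
$$\operatorname{Var}_\mu f\le(1+C_P)\,\mathbb E_\mu\|\nabla f\|_H^2 .$$

*Proof.* Put $\mathcal L=\Delta-\nabla U^\top\nabla$ and take $g\in C_c^\infty$. Bochner's formula gives $\mathbb E\|\nabla g\|^2_{\nabla^2U}\le\mathbb E(\mathcal Lg)^2$. The Poincaré inequality gives $\mathbb E|\nabla g|^2\le C_P\mathbb E(\mathcal Lg)^2$. Hence
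$$(\mathbb E f\mathcal Lg)^2=(\mathbb E\nabla f^\top\nabla g)^2\le(1+C_P)\,\mathbb E\|\nabla f\|_{G^{-1}}^2\;\mathbb E(\mathcal Lg)^2 .$$
The functions $\mathcal Lg$ are dense among the centered functions in $L^2(\mu)$ (Cordero-Erausquelin et al., 2004), and the claim follows. ∎

For rounded targets $C_P\le C\log(2D)$ (Klartag, 2023), and the recent proof of the KLS conjecture gives $C_P\le C$ (Bizeul et al., 2026). The spectral gap of Eq. 1 is therefore free of the condition number. Theorems 1–4 use neither of these two bounds.

### 2.2. Limited-Memory Methods

Quasi-Newton methods learn the Hessian from pairs $(s,y)$, where $y$ is a gradient difference along $s$. We use the small-displacement limit $y=\nabla^2U(\theta)s$. A **query** chooses any $\theta'$ and $s$, and receives
$$U(\theta'),\qquad\nabla U(\theta'),\qquad\nabla^2U(\theta')s .$$
In the subsampled setting it receives the same quantities for $\tilde U$.

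We process the pairs in two classical ways. First, for $A\succeq0$ and $S\in\mathbb R^{D\times M}$, the block symmetric rank-one, or Nyström, approximation is
$$B=Y(S^\top Y)^\dagger Y^\top,\qquad Y=AS .\tag{2}$$
It takes $M$ queries and $O(MD)$ memory, and satisfies $0\preceq B\preceq A$.

Second, the directions can be chosen adaptively by the conjugate gradient method (CG). On a quadratic, CG gives the same iterates as L-BFGS with initial matrix $I$ and exact line searches (Nocedal, 1980).

## 3. Quasi-Newton LMC on Log-Concave Targets

We first show why the usual quantities say nothing about rounded targets. We then describe the local spectrum, use it to compute Riemannian updates, and show that the resulting cost is optimal.

### 3.1. A Naïve Analysis

One might hope that rounding bounds the condition number, or at least the average Hessian. It bounds neither.

**Proposition 2.** *For every $K\ge1$ there is a smooth, rounded, log-concave target whose Hessian is diagonal with independent entries, each exceeding $K$ with probability at least $1/(3\sqrt K)$. In particular, $\mathbb E\nabla^2U\succeq\frac13\sqrt K\,I$.*

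*Proof.* Let $\theta_+$ be the coordinatewise positive part, and consider
$$U_0(\theta)=\tfrac13|\theta|^2+\tfrac K2|\theta_+|^2 .\tag{3}$$
Each coordinate has a two-piece normal law with $\sigma_1^2=3/2$ and $\sigma_2^2=(K+2/3)^{-1}$. Its variance is
$$(1-2/\pi)(\sigma_1-\sigma_2)^2+\sigma_1\sigma_2\in[0.54,\,1.5].$$
It is positive with probability
$$\big(1+\sqrt{1+3K/2}\big)^{-1}\in\big(1/(3\sqrt K),\,1/\sqrt K\big).$$
Mollifying the one-dimensional potential at a small enough scale proves the claim. ∎

In this example, stiffer directions are rarer. Our main theorem says that the same tradeoff holds for every log-concave target.

### 3.2. The Spectrum of the Local Hessian

**Theorem 1.** *Let $\theta\sim\mu$. For every $t>0$,*
$$\mathbb E\log\det\big(I+t\,\Sigma\,\nabla^2\tilde U(\theta)\big)\le67\,L\,D\sqrt t .$$

The proofs of all theorems are in the Supplement. The idea here is to tilt $\mu$ by a small multiple of $\nabla U(\theta)$, and to move $\theta$ slightly towards the mean of the tilted measure. This map is injective and barely increases $U$ on average, so it cannot expand volume much. Its Jacobian contains the product of the Hessian and the covariance of the tilt. The slicing theorem shows that this covariance is small in only a few directions.

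Now let $\mu$ be rounded, and let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $A=\nabla^2\tilde U(\theta)$. We have $I\preceq2\Sigma$ and $\log(1+x)\ge(\log2)\min\{1,x\}$. Theorem 1 therefore gives, with $C_1=140L$,
$$\mathbb E\,d_\lambda\le\frac{C_1D}{\sqrt\lambda},\qquad d_\lambda:=\sum_j\min\{1,\lambda_j/\lambda\}.\tag{4}$$
In particular, $\lambda_k\le C(D/k)^2$ with probability at least $0.99$, for each $k$. Proposition 2 shows that Eq. 4 has the optimal order for every $\lambda\ge1$.

For a matrix $H\succ0$, we call $\lambda_{\max}(HA)$ the **stiffness**. Its reciprocal sets the largest stable step size of the linearized update.

**Theorem 2.** *Let $\mu$ be rounded, $\theta\sim\mu$, $4\le M\le D$ and $0<\delta<1$. Form $B$ by Eq. 2 with an independent standard Gaussian matrix $S$. Then $(I+B)^{-1}\succeq(I+A)^{-1}$, and with probability at least $1-\delta$,*
$$\lambda_{\max}\big((I+B)^{-1}A\big)\le C\delta^{-3}(D/M)^2 .$$
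*Conversely, for $M\le D/48$ there is a rounded target on which, with probability at least $3/4$, every $B\succeq0$ of rank at most $M$ leaves stiffness at least $(D/(48M))^2$.*

By operator convexity of the inverse, $\mathbb E_{S,\Omega}(I+B)^{-1}\succeq(I+\nabla^2U)^{-1}$. Proposition 1 thus applies to the averaged limited-memory metric.

### 3.3. The Full Riemannian Update

Adaptive directions allow us to apply the full metric. In this subsection we assume that $\tilde U$ is $C^3$ on $\mathbb R^D$.

> **Algorithm 1.** One update from $\theta$, with step size $\eta$ and tolerance $\varepsilon$.
>
> 1. Draw independent subsamples $\Omega,\Omega'$ and $z\sim\mathcal N(0,I)$. Put $G=I+\nabla^2\tilde U_\Omega(\theta)$.
> 2. Run the Lanczos process on $(G,z)$, with basis $Q_j$ and tridiagonal matrix $T_j$. Stop when the associated CG residual has norm at most $\varepsilon|z|$. Set $v=|z|\,Q_jT_j^{-1/2}e_1$.
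> 3. Set $b=\nabla\tilde U_{\Omega'}(\theta)+\nabla^3\tilde U_\Omega(\theta)[v,v]$.
> 4. Run CG on $Gx=b$ from zero, until $|b-Gx|\le\varepsilon\|x\|_G$.
> 5. Return $\theta-\eta x+\sqrt{2\eta}\,v$.

Step 3 needs one directional second derivative of the gradient, and this accounts for the whole correction term. Indeed, let $H=\mathbb E_\Omega G^{-1}$ and suppose that $\varepsilon=0$. Then $\mathbb E[vv^\top\mid\Omega]=G^{-1}$, and
$$\Gamma_i=-\mathbb E\sum_{j,k,l}(G^{-1})_{ik}\,\partial_{klj}\tilde U_\Omega\,(G^{-1})_{lj}=-\mathbb E\big(G^{-1}\nabla^3\tilde U_\Omega[v,v]\big)_i .$$
Hence $-\mathbb Ex=-H\nabla U+\Gamma$ and $\mathbb Evv^\top=H$, as Eq. 1 requires. Proposition 1 applies to this $H$ as well. Randomized estimates of $\Gamma$ of this kind come from Brownian dynamics (Hütter & Öttinger, 1998; Delong et al., 2014).

### 3.4. Complexity Analysis

We call $x$ an **$\varepsilon$-solution** of $Gx=b$ if $\|x-G^{-1}b\|_G\le\varepsilon\|G^{-1}b\|_G$.

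**Theorem 3.** *Let $\mu$ be rounded, $\theta\sim\mu$, $G=I+\nabla^2\tilde U(\theta)$ and $0<\varepsilon\le1/2$.*

*(a) There is a random integer $m$, depending only on $G$ and $\varepsilon$, such that $m$ or more CG iterations give an $\varepsilon$-solution for every $b$, and*
$$\mathbb Em\le C\min\big\{D,\sqrt{D\log(1/\varepsilon)}\big\}.$$

*(b) In Algorithm 1, $x$ is always an $\varepsilon$-solution and $\|v-G^{-1/2}z\|_G\le\varepsilon|z|$. The expected number of queries in steps 2 and 4 is at most $C\min\{D,\sqrt{D\log(D/\varepsilon)}\}$.*

If the law of $\theta$ is at total variation distance $\delta$ from $\mu$, these expectations increase by at most $2D\delta$. This is because each run ends within $D$ iterations.

By Markov's inequality, a fixed budget of the order in (a) succeeds with probability $0.9$. No method can improve on that order.

**Theorem 4.** *There are universal constants $c_0,\varepsilon_0,D_0>0$ with the following property. Let $D\ge D_0$ and $0<\varepsilon\le\varepsilon_0$. Take any finite list of randomized algorithms, each of which receives a point $\theta$ and makes at most*
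$$c_0\min\big\{D,\sqrt{D\log(1/\varepsilon)}\big\}$$
*adaptive queries at arbitrary points. Then there is a strongly convex $U\in C^\infty(\mathbb R^D)$, with $\mu$ rounded, on which the following holds. For $\theta\sim\mu$, each algorithm returns an $\varepsilon$-solution of*
$$\big(I+\nabla^2U(\theta)\big)x=\nabla U(\theta)$$
*with probability less than $1/2$.*

An algorithm that holds $N$ bits of arbitrary information about $U$ is a list of $2^N$ algorithms. Thus no stored history or trained metric of a prescribed finite size lowers the worst-case cost at a fresh point.

## 4. Examples

We illustrate the scope of the results analytically. We report no numerical experiments.

### 4.1. Generalized Linear Models

Consider logistic or Poisson regression with a smooth log-concave prior. The potential and all of its subsampled versions are convex. Theorems 1–3 therefore hold uniformly over the covariates, the responses, the sample size and the width of the prior. This includes separable logistic regression with a diffuse prior, where the posterior can be far from Gaussian.

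### 4.2. Worst-Case Points

The point has to be typical. For any $A\succeq0$, consider the potential
$$\tfrac12|\theta|^2+\sqrt{h^2+h\,\theta^\top A\theta}.$$
It is convex, and its target is rounded when $h$ is small. Its Hessian at the origin is $I+A$. Rounding therefore gives no upper bound on the spectrum at an individual point.

### 4.3. Scale Mixtures

Log-concavity cannot be dropped either. Let the coordinates be independent with law $\frac12\mathcal N(0,2)+\frac12\mathcal N(0,1/K)$, where $K\ge1$. This target is rounded. At $x=\xi/\sqrt K$ with $\xi$ fixed, the one-dimensional potential has second derivative $(1+o(1))K$ as $K\to\infty$. So about half of the Hessian eigenvalues exceed $K/2$, however large $K$ is.

## 5. Conclusion

We showed that log-concavity alone forces a sharp decay of the local Hessian spectrum relative to the covariance. As a result, about $\sqrt D$ curvature pairs suffice for a Riemannian update at a typical point, and this many are necessary in the worst case. Our hard instances have Hessians that vary over very short distances. It remains open how much work can be shared between neighboring iterates when the Hessian varies slowly.

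## Supplement

### A. Proof of Theorem 1

By concavity of $\log\det$, it suffices to treat $\tilde U=U$. The eigenvalues of $\Sigma\nabla^2U$ are invariant under affine changes of variables. We may therefore assume that $\mu$ has mean zero, that $\Sigma=I$, and that $\int e^{-U}=1$. Then $0\in\mathcal X$ and $U_*:=\inf U>-\infty$.

Tilts and the logarithmic Laplace transform were brought to the slicing problem by Klartag (2006). Jacobian arguments like Step 3 are standard in transport inequalities (Cordero-Erausquelin, 2017). Our additional ingredient is to choose the tilt through $\nabla U(\theta)$.

**Step 1: two standard estimates.** For $0<\beta<1$,
$$\mathbb E\,e^{\beta(U-U_*)}\le(1-\beta)^{-D},\qquad\mathbb E\,\theta^\top\nabla U(\theta)\le D .\tag{5}$$
For the first estimate, convexity gives
$$e^{-\beta U(x)-(1-\beta)U(y)}\le e^{-U(\beta x+(1-\beta)y)} .$$
Integrate over $y\in\mathcal X$ and let $U(x)\downarrow U_*$.

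For the second, let $\phi$ be the restriction of $U$ to a ray from the origin. Integration by parts gives
$$\int_0^R r^D\phi'(r)e^{-\phi(r)}dr\le D\int_0^Rr^{D-1}e^{-\phi(r)}dr .$$
Let $R$ increase to the end of the ray and integrate over directions. This is justified because $\theta^\top\nabla U(\theta)\ge U_*-U(0)$.

**Step 2: the tilts have small relative entropy.** Let $\Lambda(q)=\log\int e^{q^\top y}\mu(dy)$. This function is nonnegative, convex, and finite near zero. Fix $0<s\le1/4$ and put $q=q(\theta)=s\nabla U(\theta)$. By convexity,
$$y^\top\nabla U(\theta)\le U(y)-U_*+\theta^\top\nabla U(\theta).$$
Eq. 5 then gives
$$\Lambda(2q)\le2s\,\theta^\top\nabla U(\theta)-D\log(1-2s)<\infty .$$
So $q$ is interior to the domain of $\Lambda$. The tilted measure $\mu_q\propto e^{q^\top y}\mu(dy)$ has mean $m=\nabla\Lambda(q)\in\mathcal X$ and covariance $V=\nabla^2\Lambda(q)\succ0$. Its relative entropy satisfies
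$$R(\theta):=\mathrm{KL}(\mu_q\|\mu)=q^\top m-\Lambda(q)\le\Lambda(2q)-2\Lambda(q)\le\Lambda(2q).$$
Since $-\log(1-2s)\le3s$, Eq. 5 yields
$$\mathbb ER\le5sD .\tag{6}$$
Jensen's inequality, the Gibbs variational principle, and Eq. 5 with $\beta=1/2$ also give
$$U(m)-U_*\le\mathbb E_{\mu_q}(U-U_*)\le2R+2D\log2 .\tag{7}$$

**Step 3: a change of variables.** Define the $C^1$ map $\Phi:\mathcal X\to\mathcal X$ by
$$\Phi(\theta)=(1-s)\theta+s\,m(\theta).$$
This map is injective. Indeed, if $\Phi(\theta)=\Phi(\theta')$, then
$$(1-s)(\theta-\theta')^\top(q-q')+s(m-m')^\top(q-q')=0 .$$
Both terms are nonnegative because $U$ and $\Lambda$ are convex. Strict convexity of $\Lambda$ forces $q=q'$. Hence $m=m'$ and $\theta=\theta'$.

With $A=\nabla^2U(\theta)$, the Jacobian of $\Phi$ is $(1-s)I+s^2VA$. The eigenvalues of $VA$ are nonnegative, so
$$\det\nabla\Phi\ge(1-s)^D\det(I+s^2VA).$$
Convexity and Eq. 7 give $U(\Phi(\theta))\le U(\theta)+2sR+2sD\log2$. Therefore
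$$1\ge\int e^{-U(\Phi(\theta))}\det\nabla\Phi(\theta)\,d\theta\ge(1-s)^D4^{-sD}\,\mathbb E\big[e^{-2sR}\det(I+s^2VA)\big].$$
The logarithm of the bracket is bounded below by the integrable function $-2sR$. Jensen's inequality and Eq. 6 now give
$$\mathbb E\log\det(I+s^2VA)\le\tfrac43sD+sD\log4+10s^2D\le6sD .\tag{8}$$

**Step 4: removing $V$.** Put $a=1/(2\pi eL^2)$. For fixed $\theta$, let $v_1,\dots,v_k$ be the eigenvalues of $V$ below $a$. Project $\mu$ and $\mu_q$ onto the span of the corresponding eigenvectors.

The projection of $\mu$ is log-concave with identity covariance, so its density is at most $L^k$. The projection of $\mu_q$ has entropy at most $\frac12\sum_i\log(2\pi ev_i)$. Relative entropy decreases under projection, and hence
$$R\ge-\tfrac12\sum_{i\le k}\log(2\pi ev_i)-k\log L=\tfrac12\sum_{i\le k}\log(a/v_i).$$
Let $\bar V$ be obtained from $V$ by raising these eigenvalues to $a$. Then $\bar V\succeq aI$, $\bar V\succeq V$, and $\det\bar V\le e^{2R}\det V$. Consequently,
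$$\det(I+as^2A)\le\det(I+s^2\bar VA)=\det\bar V\,\det(\bar V^{-1}+s^2A)\le e^{2R}\det(I+s^2VA).$$
By Eqs. 6 and 8,
$$\mathbb E\log\det(I+as^2A)\le16sD\qquad(0<s\le1/4).$$
For $s>1/4$, comparison with $s=1/4$ bounds the left side by $4D+2D\log(4s)\le16sD$. Finally take $s=\sqrt{t/a}$ and use $16\sqrt{2\pi e}<67$. ∎

### B. Proof of Theorem 2

The first claim follows from $B\preceq A$. Put $k=\lfloor M/2\rfloor$. The Gaussian Nyström bound (Frangella et al., 2023, Proposition 2.2) gives, for $M\ge4$,
$$\mathbb E_S\|A-B\|\le C\Big(\lambda_{k+1}+\frac1k\sum_{j>k}\lambda_j\Big).$$
Take $\lambda=(2C_1D/(\delta k))^2$. By Eq. 4, $d_\lambda\le k$ with probability at least $1-\delta/2$. On this event $\lambda_{k+1}<\lambda$ and $\sum_{j>k}\lambda_j\le k\lambda$. Markov's inequality over $S$ then gives $\|A-B\|\le C\lambda/\delta$, with total probability at least $1-\delta$. The upper bound follows from
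$$A\preceq\max\{1,\|A-B\|\}\,(I+B).$$

For the converse, use Proposition 2 with $K=(D/(48M))^2$. The number of diagonal entries above $K$ is binomial with mean at least $16M$. By Chebyshev's inequality, it exceeds $M$ with probability at least $3/4$. The corresponding coordinate subspace then contains some nonzero $u\in\ker B$, and $u^\top Au\ge K\,u^\top(I+B)u$. ∎

### C. Proof of Theorem 3

**(a)** We use the outlier polynomial of Axelsson & Lindskog (1986). If $\log(2/\varepsilon)>D$, take $m=D$. Otherwise put $\lambda=D/\log(2/\varepsilon)\in[1,D]$.

A scaled Chebyshev polynomial of degree $\lceil\sqrt\lambda\log(2/\varepsilon)\rceil$ equals $1$ at zero and has modulus at most $\varepsilon$ on $[1,1+\lambda]$. Multiply it by
$$\prod_{j:\lambda_j>\lambda}\Big(1-\frac{x}{1+\lambda_j}\Big).$$
Each factor lies in $[0,1]$ on that interval. The resulting polynomial $p$ has $p(0)=1$. It vanishes at the eigenvalues of $G$ above $1+\lambda$, and has modulus at most $\varepsilon$ at the others.

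CG minimizes the $G$-norm error over its Krylov space, so we can take $m=\min\{D,\deg p\}$. By Eq. 4,
$$\mathbb E\deg p\le C_1D/\sqrt\lambda+\sqrt\lambda\log(2/\varepsilon)+1\le C\sqrt{D\log(1/\varepsilon)} .$$

**(b) Accuracy.** Since $G\succeq I$, we have $\|x-G^{-1}b\|_G\le|b-Gx|$. A CG iterate is a $G$-orthogonal projection of $G^{-1}b$, so $\|x\|_G\le\|G^{-1}b\|_G$. Thus $x$ is an $\varepsilon$-solution.

For $v$ we follow van den Eshof et al. (2002). Let $r_j$ be the CG residual for the right-hand side $z$. The Lanczos relation and Cramer's rule give
$$z-(G+w^2I)\,|z|Q_j(T_j+w^2I)^{-1}e_1=\frac{\det T_j}{\det(T_j+w^2I)}\,r_j .$$
The scalar factor lies in $(0,1]$. Multiply by $\frac2\pi(G+w^2I)^{-1}$ and integrate over $w>0$. This gives $G^{-1/2}z-v=f(G)r_j$ for a function with $0\le f(x)\le x^{-1/2}$. Hence $\|v-G^{-1/2}z\|_G\le|r_j|\le\varepsilon|z|$.

**Cost.** Until CG terminates, its residuals for a right-hand side $y$ are orthogonal. They have the form $r_i=p_i(G)y$, with $\deg p_i=i$ and $p_i(0)=1$. Any $p$ of degree $j$ with $p(0)=1$ is an affine combination of $p_0,\dots,p_j$. Therefore
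$$\min_{i\le j}|r_i|\le\sqrt{j+1}\,|p(G)y| .$$
Apply (a) with tolerance $\varepsilon'=\varepsilon/(2(D+1))$, and let $m$ be the resulting integer. If $m=D$, both runs stop within $m$ iterations. Otherwise use the polynomial $p$ from (a).

For $y=z$, the last display shows that step 2 stops within $m$ iterations. For $y=b$, the fact that $p$ vanishes on the outliers gives
$$|p(G)b|\le\varepsilon'\sqrt{1+\lambda}\,\|G^{-1}b\|_G .$$
So some $i\le m$ has $|r_i|\le\frac\varepsilon2\|G^{-1}b\|_G$. At that iteration $\|x_i\|_G\ge\frac12\|G^{-1}b\|_G$, and the test in step 4 is met. ∎

### D. Proof of Theorem 4

We approximate the potential in Eq. 3 by a maximum of many convex pieces. Each piece carries an independent hidden Wishart matrix on its stiff coordinates. The approximation barely changes the target, but a fresh point falls on a piece about which the algorithm knows almost nothing.

For a universal constant $C_0$ fixed below, put
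$$r=\Big\lfloor\min\Big\{\tfrac12\log\tfrac1\varepsilon,\ \tfrac D{C_0}\Big\}\Big\rfloor,\qquad K=\frac{C_0D}{r},\qquad n_0=\frac D{\sqrt K}=\sqrt{\frac{Dr}{C_0}}\ge r .$$
By the choice of $\varepsilon_0$ and $D_0$, we may assume that $r$ exceeds any required universal constant. Call an integer $n$ *typical* if $n_0/4\le n\le2n_0$. It suffices to treat algorithms that make $T\le n_0/32$ queries.

#### D.1. A Wishart Lemma

Let $n$ be typical and $\nu=n+r$. Let $W=XX^\top$, where $X$ is an $n\times\nu$ standard Gaussian matrix. Let $\mathcal G$ be the event that the spectrum of $W$ lies in $[r^2/(C_2n_0),\,C_2n_0]$. The Schur complement technique below is due to Braverman et al. (2020).

**Lemma 1.** *For a suitable universal $C_2\ge1$, we have $\mathbb P(\mathcal G)\ge1/2$. Moreover, fix unit vectors $u,b$ and condition on $u^\top Wu=w$, where $w\in[\nu/100,10\nu]$. Then:*

1. *$\mathcal G$ has probability at least $1/2$;*
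2. *$\mathbb E\,b^\top W^{-1}b\le300$;*
3. *the output $x$ of any algorithm making at most $n/4$ products with $W$ satisfies $\mathbb E\|x-W^{-1}b\|_W^{-2}\le e^{2r}$.*

*Proof.* Standard Gaussian estimates (Halko et al., 2011, Section 10) give
$$\mathbb P(\|X\|>3\sqrt\nu)\le e^{-\nu/2},\qquad\mathbb P\Big(\sigma_{\min}(X)<\frac{r+1}{2e\sqrt\nu}\Big)\le2^{-(r+1)} .$$
With probability at least $1/2$, neither event occurs and $u^\top Wu\in[\nu/2,2\nu]$. The conditional law is obtained by rescaling the row $u^\top X$ to squared length $w$. On the event just described, this changes the extreme eigenvalues by factors between $1/200$ and $20$. Since $\nu\le3n_0$, both claims about $\mathcal G$ follow.

Next, consider an $m\times m$ Wishart matrix with $m+r$ degrees of freedom. In any fixed orthonormal basis it has the form
$$W=\begin{pmatrix}w&\sqrt w\,g^\top\\ \sqrt w\,g&gg^\top+W'\end{pmatrix}.$$
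Here $w\sim\chi^2_{m+r}$, the vector $g$ is standard Gaussian, and $W'$ is Wishart of size $m-1$ with $m-1+r$ degrees of freedom. The three are independent.

Write $b=(\beta,b_\perp)$ and $x=(x_1,x')$, and put $b'=b_\perp-\beta g/\sqrt w$. Elimination of the first coordinate gives
$$b^\top W^{-1}b=\beta^2/w+b'^\top W'^{-1}b',\qquad\|x-W^{-1}b\|_W\ge\|x'-W'^{-1}b'\|_{W'} .\tag{9}$$
Given $b'$, the variable $b'^\top W'^{-1}b'$ has the law of $|b'|^2/\chi^2_{r+1}$. Taking $u$ as the first basis vector, we obtain
$$\mathbb E\,b^\top W^{-1}b\le100/\nu+100/(r-1),$$
which proves claim 2.

For claim 3 we use the bound
$$\mathbb E\big[\,|b'|^{-2}\mid w\big]\le\big(|b_\perp|^2+\beta^2(m-5)/w\big)^{-1}.\tag{10}$$
To verify it, recall that a noncentral $\chi^2_p$ variable with noncentrality $\zeta$ is a $\chi^2_{p+2N}$ variable with $N\sim\mathrm{Poisson}(\zeta/2)$. Its inverse moment is $\iota=\mathbb E(p-2+2N)^{-1}$. For $p\ge5$, the Poisson shift identity gives $\zeta\iota=\mathbb E[2N/(p-4+2N)]$. Thus $(\zeta+p-4)\iota\le1$, and Eq. 10 is the case $p=m-1$ after rescaling.

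Fix the algorithm's random seed, and first eliminate the direction $u$. By Eq. 10, this leaves $\mathbb E|b'|^{-2}\le100$. Every product with $W$ can now be computed from $(w,g)$ and one product with $W'$.

Eliminate, in turn, the direction of each reduced query, and finally that of the reduced output. Use an arbitrary direction whenever the reduced vector is zero. By rotation invariance, the remaining matrix at each stage is Wishart and independent of the past.

The right side of Eq. 10 is concave in $w$. Each of these later steps therefore multiplies $\mathbb E|b|^{-2}$ by at most $(m+r)/(m-5)$. There are at most $n/2$ such steps, and $m-5\ge n/2$ throughout. The final reduced system $(W_*,b_*)$ thus has $\mathbb E|b_*|^{-2}\le100e^{r+5}$.

The final reduced output is zero. By Eq. 9, the squared error is at least $b_*^\top W_*^{-1}b_*$. The expectation of its reciprocal is at most $100(r+1)e^{r+5}\le e^{2r}$. ∎

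#### D.2. The Random Potential

Set $C_0=2C_2$ and $\alpha=K/(2C_2n_0)$. Then $K\ge4$, and on $\mathcal G$ we have $2I\preceq\alpha W\preceq\frac K2I$.

Let $h\downarrow0$ along a sequence, with $D$ and $\varepsilon$ fixed. For each lattice point $c\in h\{0,1,2,\dots\}^D$, put $J(c)=\{i:c_i\ge\sqrt h\}$.

- If $|J(c)|$ is typical, draw an independent Wishart matrix $W_c$ of that size as in Section D.1, conditioned on $\mathcal G$. Let $A_c$ equal $\alpha W_c-\frac53I$ on the coordinates $J(c)$, and zero elsewhere.
- Otherwise let $A_c=0$.

In both cases $0\preceq A_c\preceq\frac K2I$. Define the smooth convex functions
$$F_c(y)=\sqrt{h^2+h\,y^\top A_cy}-h,\qquad f_c(\theta)=Kc^\top\theta-\tfrac K2|c|^2+F_c(\theta-c).$$
Write $\theta=\theta_+-\theta_-$ and put
$$\Delta_c(\theta)=\tfrac K2|\theta_+-c|^2+Kc^\top\theta_- .$$
The affine part of $f_c$ equals $\frac K2|\theta_+|^2-\Delta_c$. Also, $0\le F_c(y)\le\frac12\|y\|^2_{A_c}$, and $F_c$ is $\sqrt h$-Lipschitz for the seminorm $\|\cdot\|_{A_c}$. Hence
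$$F_c(\theta-c)\le\tfrac K4|\theta_+-c|^2+\sqrt{hK}\sum_{i\in J(c)}(\theta_-)_i\le\tfrac12\Delta_c(\theta),$$
and therefore
$$-\Delta_c(\theta)\le f_c(\theta)-\tfrac K2|\theta_+|^2\le-\tfrac12\Delta_c(\theta).\tag{11}$$
If $\theta$ has $n$ positive coordinates, the lattice point nearest to $\theta_+$ has $\Delta_c\le Knh^2/8$.

Let $\xi_c$ be independent variables with a smooth even density supported in $[-1,1]$. For some $0<\tau\le h^2$ chosen below, set
$$U(\theta)=\tfrac13|\theta|^2+\mathbb E_\xi\max_c\big(f_c(\theta)+\tau\xi_c\big).$$
By Eq. 11, the maximum is locally finite. Moreover, every piece within $2\tau$ of $\max_cf_c(\theta)$ has its index in
$$\mathcal I(\theta)=\{c:|\theta_+-c|\le h\sqrt D\}.$$
This set has at most $(2\sqrt D+1)^D$ elements. We obtain three properties.

- **(P1)** $U$ is smooth and strongly convex.
- **(P2)** By the chain rule, the reply to a query $(\theta',s)$ is determined by the products $A_c(\theta'-c)$ and $A_cs$ for $c\in\mathcal I(\theta')$.
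- **(P3)** $\sup|U-U_0|\le KDh^2$, with $U_0$ as in Eq. 3.

Let $\mu_0\propto e^{-U_0}$. By (P3), $d\mu/d\mu_0\to1$ uniformly in $\theta$ and in the hidden matrices. The variance bounds in Proposition 2 show that $\mu$ is rounded for small $h$. We may also draw $\theta$ from $\mu_0$, independently of the hidden matrices. This changes success probabilities by $o(1)$.

#### D.3. One Fresh Point

Let $\theta\sim\mu_0$, $J=\{i:\theta_i>0\}$, $n=|J|$ and $b=\nabla U_0(\theta)$. The integer $n$ is binomial with mean in $[n_0/3,n_0]$. Given $J$,
$$|b_J|^2\sim(K+\tfrac23)\chi^2_n,\qquad|b_{J^c}|^2\sim\tfrac23\chi^2_{D-n}.$$
So, outside an event of probability $0.03$, the integer $n$ is typical, $|b_J|^2\ge Kn/2$, and $|b_{J^c}|^2\le D$. In that case
$$E:=|b_J|^2/\alpha\ge C_2n_0^2/4=Dr/8\ge|b_{J^c}|^2 .\tag{12}$$
Fix such a $\theta$. Discarding a null set, we assume that none of its coordinates is a multiple of any $h$ in the sequence. Fix arbitrary values of all hidden matrices indexed outside $\mathcal I(\theta)$.

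**The maximizing piece.** By Eq. 11, a maximizer of $f_c(\theta)$ has $\Delta_c\le Knh^2/4$. For small $h$ it therefore belongs to
$$\mathcal C=\{c:\ c_{J^c}=0,\ |\theta_+-c|^2\le nh^2/2\}\subseteq\mathcal I(\theta),$$
and $J(c)=J$ throughout $\mathcal C$. Since $\sum_{k\in\mathbb Z}e^{-(k-x)^2}\le1+\sqrt\pi$ for every $x$, we have
$$|\mathcal C|\le e^{n/2}(1+\sqrt\pi)^n\le5^n .$$

For $c\in\mathcal C$, let $u_c$ be the unit vector along $(\theta-c)_J$, and put $w_c=u_c^\top W_cu_c$. The value $f_c(\theta)$ is a strictly increasing function of $w_c$. The variables $w_c$ are independent and continuous. Hence the maximizer $c^*$ is almost surely unique, and is determined by $(w_c)_{c\in\mathcal C}$.

The Chernoff bound gives $\mathbb P(\chi^2_\nu\notin[\nu/100,10\nu])\le2\cdot6^{-\nu}$. Conditioning on $\mathcal G$ at most doubles this. Thus all the $w_c$ lie in that interval, except with probability at most $4(5/6)^n\le0.01$.

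Choose $\tau=\tau(h)$ so small that the following event has probability at most $h$, over $\theta$ and the matrices: the maximizer is unique but leads by at most $2\tau$. This event depends only on $\theta$ and the matrices in $\mathcal I(\theta)$. When the lead exceeds $2\tau$, we have $U=\frac13|\cdot|^2+f_{c^*}$ near $\theta$. Differentiating, and using $|(\theta-c^*)_J|=O(h)$, gives
$$\nabla U(\theta)=b+O(h),\qquad I+\nabla^2U(\theta)=G_*+O(h),\qquad G_*=\alpha W_{c^*}\oplus\tfrac53I .$$
These estimates are uniform in the hidden matrices. For small $h$, a successful output is therefore a $2\varepsilon$-solution of $G_*x=b$.

**The error.** Reveal all the $w_c$ and every matrix other than $W_{c^*}$. The conditional law of $W_{c^*}$ is the Wishart law conditioned on $w_{c^*}$ and on $\mathcal G$. By claim 1 of Lemma 1, the bounds in claims 2 and 3 hold for this law with an extra factor of $2$.

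By (P2), the algorithm can be simulated with $2T\le n/4$ products with $W_{c^*}$. We extend the simulation arbitrarily off $\mathcal G$. Apply Lemma 1 with right-hand side $b_J/|b_J|$ and output $\alpha x_J/|b_J|$. Markov's inequality and Eq. 12 show that, with probability at least $0.98$,
$$\|x-G_*^{-1}b\|_{G_*}^2\ge\frac{e^{-2r}}{200}\,E,\qquad\|G_*^{-1}b\|^2_{G_*}\le60001\,E .$$
Since $\varepsilon^2\le e^{-4r}$ and $r$ is large, $x$ is then not a $2\varepsilon$-solution.

Adding the exceptional probabilities and using dominated convergence over $\theta$, we reach the following conclusion. There are functions $e_h:\mathbb R^D\to[0,1]$, equal to $1$ where $\theta_+=0$, with
$$\mathbb E_{\mu_0}e_h\le0.06+o(1),\tag{13}$$
such that any $T$-query algorithm succeeds at $\theta$ with probability at most $e_h(\theta)$. This holds for all values of the matrices outside $\mathcal I(\theta)$.

#### D.4. A Finite List of Algorithms

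We finish with the multi-instance argument used for lower bounds with advice (see Chung et al., 2020). Fix an integer $k$. For one algorithm, let $p$ be its success probability given all hidden matrices. Then $\mathbb Ep^k$ is the probability of succeeding in $k$ runs with independent points and seeds.

After each run, reveal the matrices in $\mathcal I(\theta')$ for its input point and for each of its query points $\theta'$. These matrices determine whether the run succeeded. The unrevealed matrices remain independent with their original laws. At most $k(T+1)(2\sqrt D+1)^D$ indices are ever revealed, a number that does not depend on $h$.

For each $c$, the event that $\theta_+\ne0$ and $c\in\mathcal I(\theta)$ forces $|\theta_i-c_i|\le h\sqrt D$ for some $i$. Its $\mu_0$-probability is $O(h)$, uniformly in $c$. So, apart from an event of probability $o(1)$, the next input either has $\theta_+=0$ or has no revealed index in $\mathcal I(\theta)$. By Eq. 13, each run succeeds with conditional probability at most $1/10$ once $h$ is small. Hence $\mathbb Ep^k\le10^{-k}$.

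Choose $k\ge1$ so that the list has at most $2^k$ members, and then choose $h$ small. Summing over the list gives $\mathbb E\max p^k\le5^{-k}$. Some realization of the hidden matrices therefore has $p\le1/5$ for every algorithm on the list. Passing from $\mu_0$ to $\mu$ keeps all success probabilities below $1/2$. ∎
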